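# Counterfactual Programs That Rely on Silence: Existence, Uncomputability, and a Repair

Claude

*Autonomous unpublished manuscript*

## Abstract

Halpern and Moses proposed a counterfactual program in which a sender omits a message when it believes that the receiver would eventually have the right belief anyway. We analyze this program for synchronous channels with arbitrary loss, delay, and side information, assuming that a sender who never stops gets a message through. The send-until-stop protocols that de facto implement it under every ranking are exactly the kernels of a directed graph. It follows that the program can always be implemented when the datum is a bit. However, there is a finite-state channel with fairness constraints on which no implementation is computable, or even hyperarithmetical. With three values there may be no implementation, and implementability is $\Sigma^1_1$-hard. These negative results use channels that depend on the value. Adding one conjunct, which says that the omission would mislead no one, removes all three difficulties. The resulting program always has an implementation that halts as early as possible in the Pareto sense, and for finite-state channels a finite-state one can be computed.

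## 1 Introduction

A sender $S$ holds a value that it wants a receiver $R$ to learn. When may it stop sending? The natural answer, "when it knows that the value will arrive," is circular, since what will arrive depends on what $S$ does. Halpern and Moses [2004] broke the circle by adding counterfactuals to the knowledge-based programs of Fagin, Halpern, Moses, and Vardi [1997]. Their most economical program is $\mathsf{BT}^{\Diamond B}$:

$$\textbf{if } B_S\bigl(do(S,\mathsf{skip})>\Diamond B_R(\mathit{val})\bigr)\ \textbf{then } \mathsf{skip}\ \textbf{else } \mathsf{send}.$$

Here $>$ is the counterfactual conditional, and $B_R(\mathit{val})$ says that $R$ believes the value to be what it actually is. This program can exploit silence. If delivery time is bounded, $S$ can send for one value of a bit and say nothing for the other, as in the protocols of Hadzilacos and Halpern [1993].

Halpern and Moses found implementations in three contexts, and Halpern and Petride [2006] showed that several leader-election algorithms implement a related program. To use such a program as a design tool, we need more than examples. We need to know whether it has an implementation in a new context, whether one can be computed, and whether it is efficient.

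An example shows what can go wrong. Suppose that the value $v$ is an integer modulo 3, and that only a message sent in the first round can arrive. The receiver starts with a hint, which is either $v$ or $v-1$. If the hint is right, the message takes an arbitrary finite time. If it is wrong, the message arrives at once, and the environment eventually corrects the hint in any case.

Can $S$ stay silent when it holds $v$? A wrong hint will be corrected, so only a receiver with hint $v$ matters. This receiver must rule out $v+1$, and silence allows it to do so exactly if $S$ would have sent $v+1$. Thus the program tells $S$ to be silent on $v$ exactly if it is not silent on $v+1$. No protocol does that.

The silent values would have to form a *kernel* of a directed triangle, where a kernel is a set $K$ such that a vertex is in $K$ iff it has no edge into $K$. We show that this is the general situation. Each channel has a *confusion graph*. Among protocols that send until they stop, the correct ones are its independent sets, those that cannot be made to halt earlier are its maximal independent sets, and those that implement $\mathsf{BT}^{\Diamond B}$ under every ranking are its kernels.

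For a bit the graph is bipartite, so a kernel exists. But finite-state channels can simulate the kernel problem of any computable graph, using two values if the graph is suitably bipartite and three otherwise. This gives our negative results. They apply to all protocols and all rankings.

The graph also suggests a cure. The sender asks whether its own silence would be understood, but not whether that silence would spoil an inference on which $R$ relies in another run. Let $\mathit{ok}_R$ say that $R$ does not rule out the actual value. The *candid* program $\mathsf{BT}^{c}$ is

$$\textbf{if } B_S\bigl(do(S,\mathsf{skip})>(\Diamond B_R(\mathit{val})\wedge\Box\,\mathit{ok}_R)\bigr)\ \textbf{then } \mathsf{skip}\ \textbf{else } \mathsf{send}.$$

Every maximal independent set implements this program, and for a finite-state channel we can compute one that is recognized by a finite automaton. The existence result, though not the algorithm, extends to finite networks with perfect recall.

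Synthesis from knowledge-based specifications is decidable for one agent with perfect recall [van der Meyden and Vardi 1998] and undecidable for two [van der Meyden and Wilke 2005]. There the specification is part of the input. Our lower bounds concern a fixed one-line program with one acting agent. The confusion graph is a directed relative of the graph used by Witsenhausen [1976] for zero-error coding with side information. Information conveyed by silence is studied by Goren and Moses [2020] and by Nataf, Goren, and Moses [2023]. Our notion of optimality is modeled on the *unbeatability* of Castañeda, Gonczarowski, and Moses [2014].

Section 2 gives the semantics. Section 3 introduces the confusion graph and analyzes the two programs. Section 4 discusses what remains open.

## 2 Giving Semantics to the Transmission Programs

Fix a finite set $V$ of at least two values and a finite observation alphabet. A *scenario* is a tuple $\omega=(v,x,y,d)$. Here $v\in V$, and $x$ and $y$ are infinite words that $S$ and $R$, respectively, observe one letter per round. Round $m$ runs from time $m-1$ to time $m$. A message sent in that round contains $v$ and arrives at time $d(m)\ge m$, where $d(m)=\infty$ means that it is lost.

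A *channel* is a nonempty set of scenarios, in each of which $d(m)<\infty$ for some $m$. It is

- *loss-only* if $d(m)\in\{m,\infty\}$ always holds;
- *value-independent* if it is closed under changing $v$;
- *regular* if its scenarios are coded by the words of an $\omega$-regular language, with $v,x,y$ read off the letters, and a Büchi automaton recognizes the relation $d(m)=t$ on words with positions $m$ and $t$ marked.

Regular channels are what we mean by finite-state channels with fairness constraints.

The sender's *view* at time $m$ is $\ell=(v,x|m)$, where $x|m$ is the prefix of length $m$. We write $|\ell|=m$ and say that $\omega$ passes *through* $\ell$. We consider only views that occur in some scenario. The sender's local state consists of its view and its past actions. The receiver never acts. Its local state consists of $y|m$ and the messages it has received, with their arrival times.

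We put the scenario in the environment's initial state, so the environment is deterministic. Protocols are deterministic throughout.

We now specialize the semantics of Halpern and Moses. A *ranking* for a protocol $P$ assigns a rank in $\mathbb N\cup\{\infty\}$ to every run, including those that deviate from $P$. The runs of rank 0 are exactly the runs of $P$. An agent believes what is true in the runs of least rank among those where it has its current local state.

Let $r_P(\omega,m)$ be the run with scenario $\omega$ in which $S$ skips in round $m+1$ and otherwise follows $P$. Since the environment is deterministic, every order generator that respects protocols selects this run as the closest one where $S$ skips. Thus, at a state with view $\ell$ that arises under $P$,

$$B_S(do(S,\mathsf{skip})>\varphi)\ \text{ holds iff }\ \varphi\text{ holds at time }|\ell|\text{ of }r_P(\omega,|\ell|)\text{ for all }\omega\text{ through }\ell.$$

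An environment that chooses the scenario as the run proceeds gives the same test, provided that all its continuations count as closest.

We use "implements" in the *de facto* sense. That is, $P$ *implements* a program under a ranking if, at each state arising under $P$, it skips exactly when the test holds. It does so *robustly* if this is true under every ranking for $P$.

A value $w$ is *open* at a word $z$ of length $t$ if $P$ has a run with value $w$ in which $y|t=z$ and nothing arrives by time $t$. It *stays open along* $y$ if it is open at all prefixes of $y$. A value that is not open at $z$ is not open at any extension of $z$. Under every ranking, the following hold.

- Once a message has arrived, $B_R(\mathit{val})$ is true.
- If $R$ has seen $z$ and no message, and some value is open at $z$, then $R$ considers possible exactly the open values.

Call $P$ *correct* if $B_R(\mathit{val})$ eventually holds in each of its runs. Equivalently, whenever $P$ delivers nothing in a scenario $(v,x,y,d)$, no value other than $v$ stays open along $y$.

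**Lemma 2.1** *For each of $\mathsf{BT}^{\Diamond B}$ and $\mathsf{BT}^c$, and under every ranking:*

*(a) every implementation is correct;*

*(b) if $P$ is correct, then the test holds at every state arising under $P$ at which $P$ skips.*

**Proof** (a) If $S$ never skips in a run, a message arrives. If it skips at some time, then the test holds there and the run itself is among those examined. So $\Diamond B_R(\mathit{val})$ holds in it.

(b) The test examines only runs of $P$. In these runs all beliefs are true, so $\mathit{ok}_R$ always holds. Moreover, $B_R(\mathit{val})$ holds from some time on. ∎

A protocol *halts at* $\ell$ if it sends nothing after time $|\ell|$ in any scenario through $\ell$. A correct protocol is *unbeatable* if no correct protocol halts at a strictly larger set of views.

A *stop set* is a set $H$ of views closed under extension. It determines the *retransmission protocol* $P^H$:

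$$\textbf{if } \text{the view is in }H\text{ or }S\text{ has skipped before }\textbf{then } \mathsf{skip}\ \textbf{else } \mathsf{send}.$$

This protocol halts exactly at the views in $H$. The device of never sending again after an omission comes from Halpern and Moses's protocol $P^\omega$.

## 3 Silence and Kernels

### 3.1 The confusion graph

For $\omega$ through $\ell$, let $a(\omega,\ell)=\min\{d(m):1\le m\le|\ell|\}$, with $\min\emptyset=\infty$. This is the first arrival time if $S$ sends until $\ell$ and then stops. Let $\mathrm{Sil}(\ell)$ be the set of scenarios through $\ell$ with $a(\omega,\ell)=\infty$. Write $y_\omega$ for the receiver's word in $\omega$.

- A view $\ell$ *shadows* an infinite word $y$ if, for every $t$, some $\omega$ through $\ell$ has $y_\omega|t=y|t$ and $a(\omega,\ell)>t$.
- A value $w$ *lingers on* $y$ if, for every $t$, some $\omega$ with value $w$ has $y_\omega|t=y|t$ and $\min_m d(m)>t$.
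- A view $\ell$ is *blocked* if a value other than its own lingers on $y_\omega$ for some $\omega\in\mathrm{Sil}(\ell)$.

The vertices of the *confusion graph* $G$ are the views that are not blocked. There is an edge $\ell\to\ell'$ if the two views have different values and $\ell'$ shadows $y_\omega$ for some $\omega\in\mathrm{Sil}(\ell)$. Intuitively, stopping at $\ell'$ deprives silence at $\ell$ of its meaning.

One might expect that infinitely many stopping decisions could together keep a value open when none does so alone. The next lemma shows that this cannot happen, which is why a graph suffices.

**Lemma 3.1** *Under $P^H$, a value $w$ stays open along $y$ iff $w$ lingers on $y$ or some view in $H$ with value $w$ shadows $y$.*

**Proof** A lingering value stays open under every protocol. In a scenario through $\ell\in H$, the protocol sends only in rounds up to $|\ell|$, so shadowing also keeps $w$ open.

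Conversely, suppose that $w$ stays open. For each $t$, choose a scenario $\omega_t$ witnessing that $w$ is open at $y|t$. Let $s_t\le\infty$ be the number of messages that $P^H$ sends in $\omega_t$.

Suppose that $s_t\to\infty$. Given $k$, choose $t\ge k$ with $s_t\ge k$. In $\omega_t$ the messages of the first $k$ rounds are all sent, and none arrives by time $k$. Later rounds have $d(m)\ge m>k$. Hence $w$ lingers on $y$.

Otherwise, $s_t$ is bounded on an infinite set of indices. There are only finitely many views of bounded length, so the sender first stops at the same view $\ell\in H$ in infinitely many $\omega_t$. This view shadows $y$. ∎

**Proposition 3.2** *For a stop set $H$, the protocol $P^H$ is correct iff $H$ is an independent set of $G$, and unbeatable iff $H$ is a maximal independent set. Every maximal independent set is a stop set.*

**Proof** The scenarios in which $P^H$ delivers nothing are those in $\bigcup_{\ell\in H}\mathrm{Sil}(\ell)$. By Lemma 3.1, correctness therefore says that no view in $H$ is blocked and no edge joins two views in $H$.

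Suppose that a correct protocol $Q$ halts exactly at the views in $H'$. In each scenario, $P^{H'}$ sends every message that $Q$ sends. Extra messages can only shrink the sets of open values and the set of scenarios with no delivery, so $P^{H'}$ is correct. Thus the halting sets of correct protocols are exactly the independent stop sets.

Finally, if $\ell$ extends $\ell_0$, then $\mathrm{Sil}(\ell)\subseteq\mathrm{Sil}(\ell_0)$, and $\ell_0$ shadows whatever $\ell$ shadows. So closing an independent set under extension gives an independent set. The remaining claims follow. ∎

Every kernel is a maximal independent set, and hence a stop set.

**Theorem 3.3** *For every channel and stop set $H$, the protocol $P^H$ robustly implements $\mathsf{BT}^{\Diamond B}$ iff $H$ is a kernel of $G$. In that case it is unbeatable.*

**Proof** Let $H$ be a kernel. Then $P^H$ is correct and unbeatable by Proposition 3.2. By Lemma 2.1, the test holds wherever it skips.

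Suppose that it sends at $\ell$. Then $\ell$ is blocked or has an edge into $H$. By Lemma 3.1, there is $\omega\in\mathrm{Sil}(\ell)$ such that another value stays open along $y_\omega$. If $S$ skips at $\ell$ in this scenario, it never sends again and nothing arrives. So $B_R(\mathit{val})$ never holds, and the test fails.

Conversely, let $P^H$ be a robust implementation. Then $H$ is independent, by Lemma 2.1 and Proposition 3.2. Suppose that a vertex $\ell\notin H$, with value $v$, has no edge into $H$. Give rank 1 to the runs $r_{P^H}(\omega,|\ell|)$ with $\omega$ through $\ell$, and rank 2 to all other deviating runs.

Consider a run of rank 1. If a message arrives, then $B_R(\mathit{val})$ holds from then on. If not, its scenario is in $\mathrm{Sil}(\ell)$, so by Lemma 3.1 there is a time after which no value other than $v$ is open. After that time, the least-ranked runs with $R$'s local state have rank 0 or 1, and in either case they have value $v$. So the test holds at $\ell$, although $P^H$ sends there. This is a contradiction. ∎

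**Example 3.4** Suppose that there are two values and no informative observations. If all messages arrive within five rounds, the two initial views form a 2-cycle and all other views are isolated. There are two kernels, each of which sends one message for one value and none for the other. If messages arrive after unbounded delays, the initial views are blocked, and $S$ sends once for each value. If any finite set of messages may be lost, every view is blocked, and $S$ sends forever. These are the three behaviors found by Halpern and Moses. ∎

### 3.2 Analysis of $\mathsf{BT}^{\Diamond B}$

For a regular channel, the vertices and edges of $G$ are definable in the monadic second-order logic of $(\mathbb N,<)$. Every set of finite words definable in this logic is effectively regular [Büchi 1962]. So if $H$ has a first-order definition in terms of $G$ and the values of views, we can compute a finite automaton that executes $P^H$.

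**Theorem 3.5** *The program $\mathsf{BT}^{\Diamond B}$ has a robust, unbeatable implementation if (a) $|V|=2$ or (b) the channel is value-independent. In case (b), if the channel is regular, a finite-state implementation of this kind can be computed.*

**Proof** (a) The graph is bipartite, and we use the standard argument that such a graph has a kernel. Let $L_0$ and $L_1$ be the vertices with values 0 and 1. Let $f_b(X)$ be the set of vertices in $L_b$ with no edge into $X$. Both maps reverse inclusion, so $f_0f_1$ is monotone and has a fixed point $X$. Then $X\cup f_1(X)$ is a kernel.

(b) Fix a value 0. Let $Z$ be the set of views with $\mathrm{Sil}(\ell)=\emptyset$. These are vertices with no outgoing edges. Let $H$ consist of $Z$ and the vertices with value 0 that have no edge into $Z$. This set is independent.

Suppose that a vertex $\ell=(v,u)\notin H$ has no edge into $Z$. Then $v\ne0$. Permuting the values preserves $G$, so $(0,u)\in H$. Take $\omega\in\mathrm{Sil}(\ell)$. Changing its value to 0 shows that $(0,u)$ shadows $y_\omega$, so $\ell\to(0,u)$. Thus $H$ is a kernel, and its definition is first-order. ∎

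We turn to the negative results. A *colored automatic graph* has a regular set of words as vertices, an edge relation recognized by a finite automaton reading two padded words in parallel, and a proper coloring $c$ by $V$ with regular color classes.

**Lemma 3.6** *From a colored automatic graph $A$, one can compute a regular loss-only channel with the following properties.*

*(a) If a protocol $P$ implements $\mathsf{BT}^{\Diamond B}$ under some ranking, then a kernel of $A$ is computable from $P$.*

*(b) If $A$ has a kernel, then some retransmission protocol robustly implements $\mathsf{BT}^{\Diamond B}$.*

**Proof** For an edge $u\to w$, let $\langle u,w\rangle$ be the two words written in parallel, followed by an end marker. Take fresh letters $\#$, $\bot$, and $\hat v$ for $v\in V$. Each scenario has one *good* round. A message sent in that round arrives at once, and all others are lost. There are four types of scenario.

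| Type | One for each | Value | $x$ | $y$ | Good round |
|---|---|---|---|---|---|
| 1 | vertex $w$ | $v=c(w)$ | $w\#\bot^\omega$ | $\hat v^\omega$ | just after $\#$ is seen |
| 2 | edge $u\to w$ | $v=c(u)$ | $u\#\bot^\omega$ | $\langle u,w\rangle\bot^\omega$ | just after $\#$ is seen |
| 3 | edge $u\to w$ and $t\ge0$ | $v=c(w)$ | $w\#\bot^\omega$ | $\langle u,w\rangle\bot^t\hat v^\omega$ | just after $\#$ is seen |
| 4 | edge $u\to w$ and $t\ge0$ | $v=c(u)$ | $\bot^\omega$ | $\langle u,w\rangle\bot^t\hat v^\omega$ | that of the first $\hat v$ |

This channel is regular because $A$ is automatic.

Write $\ell_w$ for the view $(c(w),w\#)$. Under any protocol $P$, exactly one state with this view arises. Let $K$ be the set of vertices $w$ such that $P$ skips at that state. We claim that, under every ranking,

$$\text{the test holds at }\ell_u\quad\text{iff}\quad u\text{ has no edge into }K.\tag{1}$$

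In scenarios of types 1, 3, and 4, the letter $\hat v$ eventually reveals the value, whatever $S$ does. So only type 2 matters. Consider the scenario of type 2 for $u\to w$, and suppose that $S$ skips in its good round. Then nothing arrives.

The scenarios that agree with a long prefix of $y=\langle u,w\rangle\bot^\omega$ are of types 2–4 for this same edge. Those of type 4 keep $c(u)$ open along $y$. Hence $R$ always considers possible exactly the open values, regardless of the ranking.

If $w\in K$, the scenarios of type 3 keep $c(w)\ne c(u)$ open, and $B_R(\mathit{val})$ never holds. If $w\notin K$, all of them deliver a message by time $|w|+2$, so eventually only $c(u)$ is open. This proves (1).

If $P$ is an implementation, then (1) says that $K$ is a kernel. This gives (a).

For (b), let $K$ be a kernel. Let $H$ consist of the views that are not prefixes of any $\ell_u$ with $u\notin K$. Then $P^H$ skips at $\ell_u$ iff $u\in K$. It is correct by the analysis above, so the test holds wherever it skips. Any view where it sends is a prefix of some $\ell_u$ with an edge $u\to w\in K$. Skipping there makes $S$ miss the good round of the corresponding scenario of type 2, so the test fails. ∎

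Next we pass from automatic graphs to computable ones by the familiar use of machine configurations (cf. [Kuske and Lohrey 2010]).

**Lemma 3.7** *From a computable directed graph $D$ on $\mathbb N$, one can compute a 3-colored automatic graph $A$ such that $A$ has a kernel if $D$ does, and every kernel of $A$ computes a kernel of $D$. If every edge of $D$ joins numbers of different parity, two colors suffice.*

**Proof** Take a deterministic one-tape Turing machine that, on unary input $(n,n')$, halts after an odd number of steps. It accepts iff $n\to n'$ in $D$, and in that case it leaves just $n'$ on the tape. Its control state carries a color bit, which flips at each step and is initially $n+1 \bmod 2$.

The vertices of $A$ are the configurations and fresh words $w_n=*1^n$. There are edges

- from $w_n$ to the initial configuration for $(n,n')$, for every $n'$;
- from each nonhalting configuration to its successor;
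- from each accepting configuration with tape $n'$ to $w_{n'}$.

This graph is automatic. Color each configuration by its bit, and give the words $w_n$ a third color. In the bipartite case, color $w_n$ by $n\bmod2$ instead, and omit monochromatic edges. No omitted edge lies on a computation from an initial configuration.

Membership in a kernel alternates along vertices of out-degree one, and every sink is in every kernel. Since the running time is odd, the initial configuration for $(n,n')$ is in a kernel $K$ iff $n\to n'$ and $w_{n'}\in K$. So $\{n:w_n\in K\}$ is a kernel of $D$.

Conversely, given a kernel of $D$, use it on the words $w_n$. Extend it by alternation to the configurations that lead to a sink or to some $w_n$. Among the remaining configurations, include those of color 0. The result is a kernel of $A$. ∎

We use three facts from recursion theory (see [Sacks 1990]). Let $T_0,T_1,\ldots$ effectively list the nonempty primitive recursive trees on $\mathbb N$.

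1. The set of $i$ such that $T_i$ has an infinite branch is $\Sigma^1_1$-complete.
2. A set is hyperarithmetical iff it and its complement are $\Sigma^1_1$. These sets are closed under the Turing jump.
3. If $X$ is not hyperarithmetical, every nonempty $\Sigma^1_1$ class of sets has a member that does not compute $X$ (the Gandy–Kreisel–Tait theorem).

**Theorem 3.8** *There is a regular loss-only channel with two values on which $\mathsf{BT}^{\Diamond B}$ is implementable, but no implementation, under any ranking, is hyperarithmetical. The sets computable from every implementation are exactly the hyperarithmetical sets.*

**Proof** Let $D$ have vertices $(i,s,j,t,b)$, where $s\in T_i$, $t\in T_j$, and $b\in\{0,1\}$. Such a vertex has an edge to $(j,t,i,s',1-b)$ for each child $s'$ of $s$. Code the vertices so that $b$ is the parity of the code, leave unused codes isolated, and apply Lemmas 3.7 and 3.6. The program is implementable by Theorem 3.5, and each implementation computes a kernel $K$ of $D$.

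Suppose that $T_i$ is well-founded and $t$ lies on an infinite branch of $T_j$. We show by induction on the rank of $s\in T_i$, for all such $t$ and both values of $b$, that

$$(i,s,j,t,b)\in K\qquad\text{and}\qquad(j,t,i,s,b)\notin K.$$

By the induction hypothesis, no out-neighbor of the first vertex is in $K$, so that vertex is in $K$. The second vertex has an edge to $(i,s,j,t',1-b)$, where $t'$ is the next node on the branch. We have just seen that this neighbor is in $K$, so the second vertex is not.

Let $X$ be hyperarithmetical. There are computable functions $i(n)$ and $j(n)$ such that $n\in X$ iff $T_{i(n)}$ is well-founded iff $T_{j(n)}$ is not. Thus

$$n\in X\quad\text{iff}\quad(i(n),\emptyset,j(n),\emptyset,0)\in K.$$

So every implementation computes every hyperarithmetical set. It cannot itself be hyperarithmetical, since it would then compute its own jump.

Finally, the kernels of the confusion graph form a nonempty arithmetical class. By Theorem 3.3 and the third fact above, every set that is not hyperarithmetical fails to be computable from some robust implementation. ∎

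**Theorem 3.9** *There is a regular loss-only channel with three values on which $\mathsf{BT}^{\Diamond B}$ has no implementation under any ranking. For regular loss-only channels with three values, implementability is $\Sigma^1_1$-hard, whether it is required under some ranking or robustly. Robust implementability by a retransmission protocol is $\Sigma^1_1$-complete.*

**Proof** For the first claim, apply Lemma 3.6 to a directed triangle.

For hardness, by Lemmas 3.6 and 3.7 it suffices to encode the existence of an infinite branch in a tree $T$ as a kernel problem. We use the standard translation of clauses into graphs (cf. [Bezem, Grabmayer, and Walicki 2012]).

For each $s\in T$, take a 2-cycle on $s$ and $\bar s$. A kernel contains exactly one of the two. The clauses are $\{\emptyset\}$, which contains just the root, and $\{\bar s\}\cup\{s':s'\text{ is a child of }s\}$ for each $s\in T$. For each clause, add a directed triangle, with edges from one of its vertices to all members of the clause. A choice on the 2-cycles extends to this triangle iff it meets the clause. So a kernel exists iff some set of nodes contains the root and a child of each of its members, that is, iff $T$ has an infinite branch.

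The upper bound follows from Theorem 3.3, since having a kernel is a $\Sigma^1_1$ property of a computable graph. ∎

### 3.3 Analysis of the candid program

Formally, $\mathit{ok}_R$ is $\bigwedge_{v\in V}(\mathit{val}=v\Rightarrow\neg B_R(\mathit{val}\ne v))$. The test in $\mathsf{BT}^{\Diamond B}$ detects edges from the current view into the stop set. The new conjunct detects edges in the opposite direction.

**Theorem 3.10** *For every channel, every unbeatable retransmission protocol robustly implements $\mathsf{BT}^c$, and such a protocol exists. If the channel is regular, a finite-state one can be computed.*

**Proof** Let $H$ be a maximal independent set. By Lemma 2.1, the test holds wherever $P^H$ skips. Suppose that it sends at $\ell$, and let $v$ be the value of $\ell$. If $\ell$ is blocked or has an edge into $H$, the test fails as in Theorem 3.3.

Otherwise, by maximality, there is an edge $\ell'\to\ell$ with $\ell'\in H$. So $\ell$ shadows $y=y_{\omega'}$ for some $\omega'\in\mathrm{Sil}(\ell')$, whose value is not $v$. Since $P^H$ is correct, there is $t\ge|\ell|$ such that $v$ is not open at $y|t$. The value of $\omega'$ is open there.

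By shadowing, choose $\omega$ through $\ell$ with $y_\omega|t=y|t$ and $a(\omega,\ell)>t$. If $S$ skips at $\ell$ in $\omega$, then at time $t$ the receiver has seen $y|t$ and no message. It therefore believes that the value is not $v$. So $\mathit{ok}_R$ is false, and the test fails.

For existence, list the values as $1,\ldots,k$. Let $H_v$ consist of the vertices with value $v$ that have no edge to or from $H_1\cup\cdots\cup H_{v-1}$. No edge joins views with the same value, so $H_1\cup\cdots\cup H_k$ is a maximal independent set. Its definition is first-order, so for a regular channel it is effectively regular. ∎

The repair is not confined to a single sender. Define a *network context* to be a synchronous context with finitely many agents, each of which chooses between $\mathsf{send}$ and $\mathsf{skip}$ and has perfect recall of its observations and actions. The effects of actions are arbitrary. As before, the environment's choices are fixed by its initial state, and all runs are admissible. Now $\mathit{val}$ is any finite-valued function of the initial global state, and no agent need know it at the start.

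Given a set $J$ of agents who are to learn $\mathit{val}$, the candid program for agent $i$ is

$$\textbf{if } B_i\Bigl(do(i,\mathsf{skip})>\bigwedge_{j\in J}(\Diamond B_j(\mathit{val})\wedge\Box\,\mathit{ok}_j)\Bigr)\ \textbf{then } \mathsf{skip}\ \textbf{else } \mathsf{send}.$$

**Theorem 3.11** *Suppose that, in a network context, every agent in $J$ eventually knows $\mathit{val}$ when all agents always send. Then the candid program has a robust implementation under which every agent in $J$ eventually knows $\mathit{val}$.*

**Proof** For a set $H$ of local states, each tagged with its agent, let $P^H$ make an agent send unless its state is in $H$ or it has skipped before.

Define an increasing transfinite sequence with $H_0=\emptyset$ and unions at limits, and write $P_\xi$ for $P^{H_\xi}$. Suppose that an agent sends at some state arising under $P_\xi$, although its test holds there under some ranking for $P_\xi$. Then obtain $H_{\xi+1}$ by adding one such state. Otherwise stop. The construction must stop, since the local states form a set.

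For a local state $s$ of an agent in $J$, let $V_\xi(s)$ be the set of values of the runs of $P_\xi$ in which $s$ occurs. We prove the following by induction on $\eta$.

(i) In every run of $P_\eta$, every agent in $J$ reaches a state $s$ with $|V_\eta(s)|=1$.

(ii) If $s$ occurs in a run common to all $P_\zeta$ with $\xi\le\zeta\le\eta$, then $V_\eta(s)\subseteq V_\xi(s)$.

For $\eta=0$, (i) is the hypothesis and (ii) is trivial.

Let $\eta=\zeta+1$. Let $W(s)$ be the set of values considered possible at $s$ under the ranking used at this step. If $s$ arises under $P_\zeta$, then $W(s)=V_\zeta(s)$. Each run of $P_\eta$ is either a run of $P_\zeta$ or a deviation examined by the successful test. In either case, its value belongs to $W(s)$ for every state $s$ that an agent in $J$ has in it. Indeed, before the deviation it agrees with a run of $P_\zeta$, and afterwards $\mathit{ok}_j$ holds. Hence $V_\eta(s)\subseteq W(s)$. With the induction hypothesis, this gives (ii), and it gives (i) for the old runs. For the new runs, (i) follows from the conjuncts $\Diamond B_j(\mathit{val})$.

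Let $\eta$ be a limit. Each agent skips for the first time at most once in a run, and there are finitely many agents. So each run of $P_\eta$ is a run of $P_\zeta$ for all sufficiently large $\zeta<\eta$. For (ii), each value in $V_\eta(s)$ therefore belongs to $V_\zeta(s)$ for some $\zeta$ with $\xi\le\zeta<\eta$, and the induction hypothesis applies. For (i), choose $\xi<\eta$ from which the given run persists, and apply (i) at $\xi$ followed by (ii).

Consider the last protocol in the sequence. Wherever an agent sends, its test fails under every ranking, by construction. Wherever it skips, the test examines only runs of the protocol. It holds there by (i), perfect recall, and the truth of beliefs in runs of rank 0. ∎

## 4 Discussion

The counterfactual in $\mathsf{BT}^{\Diamond B}$ keeps a message from being judged unnecessary on the grounds that it will be sent. It leaves a second circularity in place: what silence means depends on what the sender does with other values. The contexts studied by Halpern and Moses conceal this for two separate reasons. They have only two values, and they are value-independent. By Theorems 3.5, 3.8, and 3.9, either property ensures that an implementation exists, but on regular channels only the second ensures a computable one. The candid program needs neither.

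Several questions remain. Theorem 3.3 characterizes only the retransmission protocols that are robust implementations, although the impossibility and hardness results cover all protocols. Unbeatability concerns when the sender halts. It does not say that the number of messages is minimal, and we do not claim that every implementation of $\mathsf{BT}^c$ is unbeatable. We have no good bound on the size of the automata in Theorem 3.10. Finally, Theorem 3.11 gives no algorithm, and it would be useful to know which networks admit finite-state candid protocols.

## References

Bezem, M., C. Grabmayer, and M. Walicki (2012). Expressive power of digraph solvability. *Annals of Pure and Applied Logic* 163.

Büchi, J. R. (1962). On a decision method in restricted second order arithmetic. In *Logic, Methodology and Philosophy of Science*. Stanford University Press.

Castañeda, A., Y. A. Gonczarowski, and Y. Moses (2014). Unbeatable consensus. In *Proc. DISC*. arXiv:1410.2501.

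Fagin, R., J. Y. Halpern, Y. Moses, and M. Y. Vardi (1997). Knowledge-based programs. *Distributed Computing* 10.

Goren, G. and Y. Moses (2020). Silence. *Journal of the ACM* 67.

Hadzilacos, V. and J. Y. Halpern (1993). Message-optimal protocols for Byzantine agreement. *Mathematical Systems Theory* 26.

Halpern, J. Y. and Y. Moses (2004). Using counterfactuals in knowledge-based programming. *Distributed Computing* 17. arXiv:cs/0311028.

Halpern, J. Y. and S. Petride (2006). A knowledge-based analysis of global function computation. In *Proc. DISC*. arXiv:0707.3435.

Kuske, D. and M. Lohrey (2010). Some natural decision problems in automatic graphs. *Journal of Symbolic Logic* 75.

Meyden, R. van der and M. Y. Vardi (1998). Synthesis from knowledge-based specifications. In *Proc. CONCUR*. arXiv:1307.6333.

Meyden, R. van der and T. Wilke (2005). Synthesis of distributed systems from knowledge-based specifications. In *Proc. CONCUR*.

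Nataf, R., G. Goren, and Y. Moses (2023). Null messages, information and coordination. In *Proc. DISC*. arXiv:2208.10866.

Sacks, G. E. (1990). *Higher Recursion Theory*. Springer.

Witsenhausen, H. S. (1976). The zero-error side information problem and chromatic numbers. *IEEE Transactions on Information Theory* 22.
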